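# Optimal estimation of sparse correlation matrices of contaminated semiparametric Gaussian copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zou found the minimax rate for estimating a sparse Gaussian copula correlation matrix when the margins are continuous and every observation follows the model. We determine the rate when the model is only approximately true and a fraction $\varepsilon$ of the sample may be replaced by an adversary. The margins are unknown, the loss is any matrix $\ell_w$-norm, and the upper and lower bounds agree up to a constant factor. The $\ell_1$ and $\ell_2$ rates, which coincide at $\varepsilon=0$, now separate, and thresholding Spearman's matrix is in general suboptimal at every threshold level. Under the spectral norm, one rank-based estimator is optimal without knowledge of the sparsity or of $\varepsilon$. Such adaptation is impossible for every $w\ne2$. For well-conditioned matrices we also remove the continuity assumption, so that binary, ordinal and mixed data are covered.

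**Keywords and phrases:** Adversarial contamination, Correlation matrix, Gaussian copula, Minimax optimality, Mixed data, Weak $\ell_q$ ball.

## 1. INTRODUCTION

Rank correlations are often chosen for two reasons: they ignore the scale of each variable, and no single observation can move them far. The first property is the basis of the following model.

> *The semiparametric Gaussian copula model:* for a correlation matrix $\Sigma=(\sigma_{jk})_{p\times p}$, let $\mathcal M(\Sigma)$ be the set of laws of
> $$\big(F_1^{-1}(\Phi(Z_1)),\ldots,F_p^{-1}(\Phi(Z_p))\big),\qquad Z\sim N_p(0,\Sigma),\tag{1}$$
> where $F_1,\ldots,F_p$ are unknown continuous distribution functions.

Write $\lambda=(\log p/n)^{1/2}$. Xue and Zou [17] proved that, if the rows of $\Sigma$ lie in a weak $\ell_q$ ball of radius $c$, the optimal error under the matrix $\ell_1$- and $\ell_2$-norms has order $c\lambda^{1-q}$. They attained it by thresholding Spearman's matrix. Their theory requires (1) to hold exactly, whereas we assume only the following.

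> *An $\varepsilon$-corrupted sample from $P$:* draw $n$ independent vectors from any law $Q$ with $\mathrm{TV}(Q,P)\le\varepsilon$. An adversary who sees them may then replace up to $\varepsilon n$ of them by arbitrary vectors.

This includes misspecification of the copula and Huber's mixtures $(1-\varepsilon)P+\varepsilon H$. Each rank correlation moves by only $O(\varepsilon)$, but these displacements can accumulate in an operator norm. Two questions arise.

1. How much corruption does the rate of [17] survive, and what replaces it beyond that point?
2. Can the optimal rate be reached from the ranks, with no knowledge of the parameter space?

For $0\le q<1$, $c\ge1$ and $2\le\Lambda\le\infty$, consider the correlation matrices
$$\mathcal G_q(c,\Lambda)=\big\{\Sigma:\ \|\Sigma\|_{\ell_2}\le\Lambda,\ \ \#\{k\ne j:|\sigma_{jk}|\ge x\}\le cx^{-q}\text{ for all }j\text{ and }x>0\big\}.\tag{2}$$
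The choice $\Lambda=\infty$ gives the class of [17]. For $1\le w\le\infty$, let $\|\cdot\|_{\ell_w}$ be the operator norm on $\ell_w$. Let $\mathcal R_w(\widehat\Sigma)$ be the supremum of $E\|\widehat\Sigma-\Sigma\|_{\ell_w}^2$ over $\Sigma\in\mathcal G_q(c,\Lambda)$, $P\in\mathcal M(\Sigma)$ and all $\varepsilon$-corruptions. Put
$$L=\min(c,\Lambda),\qquad \alpha=\Big|1-\frac2w\Big|,\qquad r_w=c\lambda^{1-q}+L\varepsilon\Big(\frac{c}{L\varepsilon^q}\Big)^{\alpha/(2-q)},\tag{3}$$
where the last term is zero at $\varepsilon=0$. Our answers are as follows.

**Theorem 1.** *Suppose that $p\ge n^\nu$ with $\nu>1$, that $\log p\le n$, and that $c\lambda^{1-q}\le M$. There are $c_0>0$ and $n_0$, depending only on $\nu$ and $M$, such that for $n\ge n_0$, $0\le\varepsilon\le1$ and $1\le w\le\infty$,*
$$\inf_{\widehat\Sigma}\mathcal R_w(\widehat\Sigma)\ge c_0r_w^2 .$$
*The bound already holds for normal data under Huber's mixtures.*

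**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for $p\ge n\ge3$ and $\varepsilon\le\varepsilon_0$, with $C_q$ depending only on $q$.*

*(a) An estimator $\widehat\Sigma^*$ that uses only the ranks satisfies*
$$\mathcal R_2(\widehat\Sigma^*)\le C_q\,(c\lambda^{1-q}+L\varepsilon)^2=C_qr_2^2.$$

*(b) An estimator $\widehat\Sigma^*_\varepsilon$ that uses only the ranks and $\varepsilon$ satisfies $\mathcal R_w(\widehat\Sigma_\varepsilon^*)\le C_qr_w^2$ for all $1\le w\le\infty$ simultaneously.*

The case $\varepsilon=0$, $\Lambda=\infty$, $w\in\{1,2\}$ gives the adaptive minimax rate of [17]. Under the spectral norm, that rate persists exactly when $\varepsilon=O(c\lambda^{1-q}/L)$. The table shows the order of the error due to corruption in two cases. Its last column is a lower bound for Spearman thresholding at its best level, valid once $\varepsilon$ exceeds a constant multiple of $\lambda$ (Proposition 1).

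| Class | Optimal, $\ell_2$ | Optimal, $\ell_1$ | Spearman thresholding, $\ell_2$ |
|---|---|---|---|
| $\Lambda=\infty$ | $c\varepsilon$ | $c\varepsilon^{(2-2q)/(2-q)}$ | $c\varepsilon^{1-q}$ |
| $q=0$, $\Lambda$ bounded | $\varepsilon$ | $\sqrt c\,\varepsilon$ | $\min(1,c\varepsilon)$ |

Thresholding of covariance matrices was analysed by Bickel and Levina [2] and proved optimal by Cai and Zhou [4]. For rank correlations, Jurczak [10] studied threshold constants in elliptical models, and [13, 16] obtained spectral norm bounds. These works assume an exact model.

Under contamination, Loh and Tan [12] proved entrywise bounds of order $\lambda+\varepsilon$ for rank-based estimators. Thresholding turns such a bound into $c(\lambda+\varepsilon)^{1-q}$. Chen, Gao and Ren [5] found optimal spectral rates under Huber's mixtures for Gaussian and elliptical data. Their sparse class confines all correlations to one small block, and they distinguish it from row sparsity. Ozminkowski, Jiang and Neykov [14] treat constrained, well-conditioned Gaussian covariance matrices in the Frobenius norm, with a gap of $\log(1/\varepsilon)$ between their bounds.

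In our problem the adversary also distorts the estimates of $p$ unknown margins. The main technical result, Theorem 3, shows that this costs neither a dimension factor nor a logarithm. It needs no sparsity and no lower bound on the eigenvalues.

Section 2 proves Theorems 1 and 2 and two negative results. Section 3 treats support recovery, and Section 4 treats discontinuous margins. The longer proofs are in the Appendix.

## 2. MAIN RESULTS

The letter $C$ denotes an absolute constant that may change between occurrences. We write $A_j$ for row $j$ of a matrix $A$, $\|A\|_F$ for its Frobenius norm, $|A|_1=\sum_{j,k}|A_{jk}|$, and $\circ$ for the entrywise product. A symmetric matrix has the same norm on $\ell_w$ and on its dual, so the Riesz–Thorin theorem gives
$$\|A\|_{\ell_w}\le\|A\|_{\ell_1}^{\alpha}\|A\|_{\ell_2}^{1-\alpha}\le\|A\|_{\ell_1}.\tag{4}$$
For $\varepsilon>0$ set
$$K=\{c/(L\varepsilon^q)\}^{2/(2-q)}\ge1,\qquad a_\varepsilon=\varepsilon/\sqrt K .$$
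Then $c=LKa_\varepsilon^q$, and the second term of $r_w$ equals $L\varepsilon K^{\alpha/2}$.

### 2.1 Proof of the lower bound

It suffices to treat the two terms of $r_w$ separately. For $n\ge n_0$ we have
$$c\lambda^{-q}\le M/\lambda\le M\sqrt n\le\lfloor p/3\rfloor.\tag{5}$$

*The corruption term.* We use the two-point principle of [5]. Write $a=a_\varepsilon$. If $a\le\lambda$, then $L\varepsilon K^{\alpha/2}\le LKa=ca^{1-q}\le c\lambda^{1-q}$, so we may assume $a>\lambda$.

Let $k=\lfloor K\rfloor$ and $m=\max(1,\lfloor L/2\rfloor)$. Let $S_k$ be the adjacency matrix of a star with $k$ leaves, whose nonzero eigenvalues are $\pm\sqrt k$. Put $R_0=I_{k+1}$ and $R_1=I_{k+1}+(a/2)S_k$. The Kullback–Leibler divergence of $N(0,R_1)$ from $N(0,R_0)$ is $-\frac12\log(1-ka^2/4)\le\varepsilon^2/4$. By Pinsker's inequality,
$$\mathrm{TV}\{N(0,R_0),N(0,R_1)\}\le\varepsilon.\tag{6}$$

Let $J_m$ be the $m\times m$ matrix of ones, and set $\Sigma_l=\frac12I+\frac12R_l\otimes J_m$ for $l=0,1$. Each row has at most $m-1+km\le LK=ca^{-q}$ nonzero off-diagonal entries, of which at most $m-1\le c$ exceed $a$. Also $\|\Sigma_l\|_{\ell_2}\le\frac12+\frac34m\le\Lambda$. By (5) the dimension is at most $p$. After padding with an identity block, both matrices therefore lie in $\mathcal G_q(c,\Lambda)$.

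The law $P_l=N(0,\Sigma_l)$ arises from $N(0,R_l)$ by copying coordinates, rescaling and adding independent noise. Hence $\mathrm{TV}(P_0,P_1)\le\varepsilon$. The probability measure $\max(P_0,P_1)/\{1+\mathrm{TV}(P_0,P_1)\}$ dominates $(1-\varepsilon)P_l$ for both $l$, so it is a Huber mixture of both laws.

For $w\le2$, apply $\Sigma_1-\Sigma_0$ to the indicator of the $m$ copies of the centre of the star. For $w>2$, use duality. This gives
$$\|\Sigma_1-\Sigma_0\|_{\ell_w}\ge\tfrac14\,am\,k^{(1+\alpha)/2}\ge L\varepsilon K^{\alpha/2}/32 .$$
Every estimator has maximal risk at least one quarter of the square of this distance.

*The sampling term.* We use the construction of Cai and Zhou [4]. We include a proof because our condition on $c$ is weaker than theirs.

Now let $m=\lfloor p/3\rfloor$, $k=\lfloor c\lambda^{-q}\rfloor\ge1$ and $a=\upsilon\lambda$. Here $\upsilon>0$ is fixed so that $\upsilon M\le1/4$ and $4\upsilon^2<1-1/\nu$. Let $J=\{m+1,\ldots,3m\}$. Draw $k$-subsets $I_1,\ldots,I_m$ of $J$ uniformly, subject to no index belonging to more than $k$ of them. Independently draw $\theta$ uniformly from $\{0,1\}^m$. Set $\sigma_{ij}=\sigma_{ji}=a\theta_i$ for $i\le m$ and $j\in I_i$, and set the other off-diagonal entries to zero. Then $\|\Sigma-I\|_{\ell_1}\le ka\le1/4$ and $\Sigma\in\mathcal G_q(c,2)$. The data are uncorrupted draws from $N(0,\Sigma)$.

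Fix $i$ and condition on $(I_l,\theta_l)_{l\ne i}$. Fewer than $m$ indices are already used $k$ times. Thus $I_i$ is a uniform $k$-subset of a set with at least $m$ elements. Let $\Omega$ be the inverse of the matrix obtained by deleting row and column $i$ of $\Sigma$, so that $\|\Omega\|_{\ell_1}\le4/3$.

Let $f_b$ be the normal density whose $i$th off-diagonal row is $b$. A Gaussian integral gives $\int f_bf_{\tilde b}/f_0=(1-b^\top\Omega\tilde b)^{-1}$. The chi-square divergence of the sample law given $\theta_i=1$ from that given $\theta_i=0$ therefore satisfies
$$1+\chi^2=E(1-b^\top\Omega\tilde b)^{-n},$$
where $b=a1_{I_i}$ and $\tilde b$ is an independent copy.

Fix $\tilde b$ and put $y_j=|(\Omega\tilde b)_j|/(2a)$. Then $y_j\le1$, $\sum_jy_j\le k$ and $|b^\top\Omega\tilde b|\le2a^2\sum_{j\in I_i}y_j\le1/2$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [9, Theorem 4]. With $h=4na^2=4\upsilon^2\log p$, we obtain
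$$1+\chi^2\le E\exp\Big(h\sum_{j\in I_i}y_j\Big)\le\Big\{1+\frac km(e^h-1)\Big\}^k\le\exp\big(CM^2p^{1/\nu+4\upsilon^2-1}\big)\le2$$
for $n\ge n_0$. The total variation distance is thus at most $1/2$, and any guess of $\theta_i$ is wrong with probability at least $1/4$.

Since $(\Sigma1_J)_i=ka\theta_i$, take $\hat\theta_i=1\{(\widehat\Sigma1_J)_i>ka/2\}$. If $N$ of these guesses are wrong, then $\|\widehat\Sigma-\Sigma\|_{\ell_w}\ge(ka/2)N/(2m)$ for every $w$. The average loss is therefore at least $ka/16\ge\upsilon c\lambda^{1-q}/32$. Jensen's inequality completes the proof of Theorem 1. ∎

### 2.2 The adaptive estimator and the upper bound

We threshold a pilot estimator that fits all pairs of variables jointly. Let $\mathcal T$ consist of the finite sums
$$T(x)=a_0+\sum_{l\ge1}a_l\,1\{x_{j_l}\le s_l,\ x_{k_l}\le t_l\}$$
with real coefficients, where $j_l=k_l$ is allowed. Let $V(T)$ be the infimum of $\sum_{l\ge1}|a_l|$ over such representations. For $\eta\ge0$ define
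$$d_\eta(P,P')=\sup_{T\in\mathcal T}\big\{|E_Pe^{\mathrm iT}-E_{P'}e^{\mathrm iT}|-\eta V(T)\big\}.$$
With $P_n$ the empirical law of the observed sample, the lack of fit of a correlation matrix $R$ is
$$\operatorname{fit}(R)=\inf_{P'\in\mathcal M(R)}d_{30\lambda}(P_n,P').$$

Minimum distance estimation as a route to robustness goes back to Donoho and Liu [7]; see [18] for weakened distances in high dimensions. Bahmani [1] used empirical characteristic functions for robust mean estimation in general norms.

Our class $\mathcal T$ is chosen to suit copulas. Both $d_\eta$ and $\mathcal M(R)$ are invariant under increasing homeomorphisms of the coordinates. Hence $\operatorname{fit}$ depends only on the ranks, with tied values given equal ranks. There are finitely many rank configurations, so the selections below are measurable once a choice is fixed for each configuration.

**Theorem 3.** *There are absolute constants $\varepsilon_0,C_1>0$ with the following property. Let $p\ge n\ge3$ and $\varepsilon\le\varepsilon_0$, and let $\Sigma$ be any correlation matrix. Observe an $\varepsilon$-corrupted sample from $P\in\mathcal M(\Sigma)$. With probability at least $1-p^{-7}$, we have $\operatorname{fit}(\Sigma)\le30\lambda+4\varepsilon$, and every $R$ with $\operatorname{fit}(R)\le31\lambda+4\varepsilon$ satisfies*
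$$\max_{j,k}B_{jk}\le C_1\varepsilon,\qquad\max_j\|B_j\|_2\le C_1\varepsilon\Lambda_R^{1/2},\qquad\|B\|_F\le C_1\varepsilon\Lambda_R.\tag{7}$$
*Here $B_{jk}=(|R_{jk}-\sigma_{jk}|-C_1\lambda)_+$ and $\Lambda_R=\min(\|\Sigma\|_{\ell_2},\|R\|_{\ell_2})$.*

Thus the errors in excess of the usual noise level have a sum of squares that is bounded independently of the number of entries. The proof is in the Appendix.

Let $\widetilde\Sigma$ minimize $\operatorname{fit}$ to within $\lambda$. For the second pilot, define
$$b_t(R)=\max_j\sum_{k\ne j}\min(|R_{jk}|,t),\qquad\Gamma(R)=\inf_{t>0}\big\{b_t(R)+\varepsilon^2\|R\|_{\ell_2}/t\big\}.$$
Let $\widetilde\Sigma_\varepsilon$ minimize $\Gamma$ to within $\varepsilon$ over $\{R:\operatorname{fit}(R)\le30\lambda+4\varepsilon\}$, and take $\widetilde\Sigma_\varepsilon=I$ if this set is empty. When $\varepsilon=0$ we have $\Gamma\equiv0$, so any member of the set will do.

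The estimators $\widehat\Sigma^*$ and $\widehat\Sigma_\varepsilon^*$ are obtained from $\widetilde\Sigma$ and $\widetilde\Sigma_\varepsilon$ by setting to zero all off-diagonal entries of magnitude at most $\lambda_*=4C_1\lambda$.

*Proof of Theorem 2.* Integrating the counting bound in (2) gives
$$b_t(\Sigma)\le ct^{1-q}/(1-q).\tag{8}$$
Taking $t=1$ shows that $\|\Sigma\|_{\ell_2}\le2L/(1-q)$.

Work on the event of Theorem 3. Let $R$ be either pilot, and let $\hat\sigma_{jk}$ be its thresholded entries. If $|R_{jk}-\sigma_{jk}|\le\lambda_*/2$, then $|\hat\sigma_{jk}-\sigma_{jk}|\le\min(|\sigma_{jk}|,3\lambda_*/2)$, whether the entry is kept or removed. Otherwise
$$|\hat\sigma_{jk}-\sigma_{jk}|\le|R_{jk}-\sigma_{jk}|+\lambda_*\le3|R_{jk}-\sigma_{jk}|\le6B_{jk}.$$
In both cases,
$$|\hat\sigma_{jk}-\sigma_{jk}|\le\min(|\sigma_{jk}|,3\lambda_*/2)\,1\{j\ne k\}+\Xi_{jk},\qquad\Xi_{jk}=\min(|\sigma_{jk}|+|R_{jk}|,\,6B_{jk}).$$
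By (4) and (8), the loss is at most $C_qc\lambda^{1-q}+\|\Xi\|_{\ell_w}$. By (7),
$$\|\Xi\|_{\ell_2}\le6\|B\|_F\le C_qL\varepsilon,$$
which is the bound needed for (a).

For (b) we may assume $\varepsilon>0$, since otherwise $\Xi=0$. For $x,y\ge0$ and $t>0$ we have $\min(x,y)\le\min(x,t)+y^2/t$. Apply this to both terms of
$$\Xi_{jk}\le\min(|\sigma_{jk}|,6B_{jk})+\min(|R_{jk}|,6B_{jk}),$$
and use the row bound in (7). Since $\Sigma$ is feasible in the definition of $R=\widetilde\Sigma_\varepsilon$,
$$\|\Xi\|_{\ell_1}\le C\{\Gamma(\Sigma)+\Gamma(R)\}\le C\{2\Gamma(\Sigma)+\varepsilon\}.$$
The choice $t=a_\varepsilon$ gives $\Gamma(\Sigma)\le C_qL\varepsilon\sqrt K$. Now (4) yields $\|\Xi\|_{\ell_w}\le C_qL\varepsilon K^{\alpha/2}$.

Outside the event of Theorem 3 the loss is at most $2p$. This contributes at most $4p^{-5}\le4r_w^2$ to the risk. ∎

**Remark.** For $\varepsilon>\varepsilon_0$ the identity matrix attains the rate. Indeed, $\sum_k\sigma_{jk}^2\le\|\Sigma\|_{\ell_2}$ gives $\|\Sigma-I\|_{\ell_1}\le\Gamma(\Sigma)/\varepsilon_0^2$, and (4) applies as before. Under the conditions of Theorem 1, the minimax risk therefore has order $r_w^2$ for all $\varepsilon\in[0,1]$.

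### 2.3 Limits of pairwise thresholding and of adaptation

The estimator of [17] thresholds the entries $2\sin(\pi\hat r_{jk}/6)$, where $\hat r_{jk}$ is Spearman's rank correlation. Retuning its threshold does not give Theorem 2.

**Proposition 1.** *Under the conditions of Theorem 1, let $C\lambda\le\varepsilon\le1$ with $C$ sufficiently large. At every nonrandom threshold $t$, this estimator has $\mathcal R_2\ge\min(\Lambda,c\varepsilon^{1-q})^2/128$.*

*Proof.* For independent observations with continuous margins, $\hat r_{jk}$ has bias $O(1/n)$, and changing one observation moves it by $O(1/n)$. By the bounded differences inequality and a union bound, with probability at least $1/2$ all entries $2\sin(\pi\hat r_{jk}/6)$ are within $\varepsilon/8$ of their population values. We work on this event.

If $t\le\varepsilon/2$, take $\Sigma=I$ and $Q=(1-\varepsilon)N(0,I)+\varepsilon N(0,J_p)$. Every population Spearman correlation equals $\varepsilon$, so all entries exceed $\varepsilon/2$ and are kept. By (5), the loss is at least $(p-1)\varepsilon/2\ge c\varepsilon^{1-q}/2$.

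If $t>\varepsilon/2$, let $k=\lfloor\min(c\varepsilon^{-q},\Lambda/\varepsilon)\rfloor$. Take uncorrupted normal data with one block of size $k+1$ and common correlation $\varepsilon/4$. This matrix lies in $\mathcal G_q(c,\Lambda)$. All off-diagonal entries are removed, and the loss is $k\varepsilon/4$. ∎

The next result shows that the use of $\varepsilon$ in Theorem 2(b) cannot be avoided.

**Proposition 2.** *Let $q=0$ and $\Lambda=2$, and let $k<p$ be a positive integer with $k\lambda\le1$. In both settings $(c,\varepsilon)=(1,k\lambda)$ and $(c,\varepsilon)=(k,0)$ we have $r_w\le2k\lambda$. Every estimator has $\mathcal R_w\ge k^\alpha(k\lambda)^2/16$ in at least one of them.*

*Proof.* Let $\Sigma_1=I+(\sqrt k\lambda/2)S_k$, padded with an identity block. By the calculation for (6), a clean sample from $N(0,\Sigma_1)$ is a $k\lambda$-corrupted sample from $N(0,I)$. Moreover, $\|\Sigma_1-I\|_{\ell_w}\ge k^{\alpha/2}k\lambda/2$. ∎

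Take $k=\lfloor\varepsilon_0/\lambda\rfloor$ and let $\lambda\to0$. For $w\ne2$, ignorance of both $c$ and $\varepsilon$ then multiplies the risk by a factor of order at least $(n/\log p)^{\alpha/2}$.

## 3. SPARSE RECOVERY IN THE $\ell_0$ BALL CASE

By (6), corruption can conceal a correlation of order $\varepsilon$, so exact support recovery requires stronger signals. For weaker signals the number of mistakes can still be bounded, with no factor of $p$ or of the size of the support.

**Theorem 4.** *In the setting of Theorem 3, let $\sigma_*$ be the smallest nonzero off-diagonal magnitude in $\Sigma$. Threshold $\widetilde\Sigma$ at a level $t$ with $\lambda_*\le t\le\sigma_*/2$. With probability at least $1-p^{-7}$, the estimated and true supports differ in at most*
$$2C_1^2\varepsilon^2\|\Sigma\|_{\ell_2}^2/t^2$$
*entries. On the same event they coincide if $t>2C_1\varepsilon$.*

*Proof.* At a misclassified entry the pilot error is at least $t$, so $B_{jk}\ge3t/4$. Apply the third and first bounds in (7). ∎

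## 4. DISCRETE AND MIXED MARGINS

If the $F_j$ in (1) may have jumps, we obtain a latent Gaussian copula model. Fan, Liu, Ning and Zou [8] studied it for uncorrupted binary and mixed data. In this model $Z$ cannot be recovered even when the margins are known.

Fix $0<\gamma\le1/4$, and restrict attention to correlation matrices with all eigenvalues in $[\gamma,1/\gamma]$. Let $\mathcal M_\gamma(\Sigma)$ be the set of laws (1) in which the $F_j$ are arbitrary distribution functions with no atom of mass greater than $1-2\gamma$. Define the risk and the estimators as before, using these matrices and $\mathcal M_\gamma$.

**Theorem 5.** *Theorems 1–4 hold in this model with $L$ replaced by $1$ and with constants, including $\varepsilon_0$ and $C_1$, that also depend on $\gamma$. In particular, the minimax error has order*
$$c\lambda^{1-q}+\varepsilon\,(c/\varepsilon^q)^{\alpha/(2-q)}.$$

The estimators use $\gamma$, but they need not be told which variables are discrete or how many levels they have.

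## 5. DISCUSSION

The proofs also give a fact about the model itself. Taking $\eta=0$ in Lemma 2 below shows that
$$\|\Sigma-\Sigma'\|_F\le C\|\Sigma\|_{\ell_2}\mathrm{TV}(P,P')$$
for $P\in\mathcal M(\Sigma)$ and $P'\in\mathcal M(\Sigma')$, whenever the total variation distance is below an absolute constant. For centred normal laws this follows from [6]. Here the two sets of margins are arbitrary and may differ.

Our results concern statistical limits. Unlike the estimator of [17], the pilots are not known to be computable in polynomial time, and we have not optimized the constants. We also do not determine the dependence on $\gamma$ in Theorem 5.

## APPENDIX A. TECHNICAL PROOFS

Theorem 3 follows from a probabilistic lemma and a deterministic one.

**Lemma 1.** *If $p\ge n\ge3$, an $\varepsilon$-corrupted sample from any law $P$ satisfies $d_{30\lambda}(P_n,P)\le30\lambda+4\varepsilon$ with probability at least $1-p^{-7}$.*

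**Lemma 2.** *There are absolute constants $\delta_0,C>0$ with the following property. Let $P\in\mathcal M(\Sigma)$ and $P'\in\mathcal M(\Sigma')$ satisfy $d_\eta(P,P')\le\delta$, where $0\le\eta\le\delta$ and $0<\delta\le\delta_0$. Put $\Delta=\Sigma'-\Sigma$ and $\Lambda_0=\|\Sigma\|_{\ell_2}$. Then*

*(i) $\max_{j,k}|\Delta_{jk}|\le C\delta$;*

*(ii) $\max_j\sum_k(|\Delta_{jk}|-C\eta)_+^2\le C^2\delta^2\Lambda_0$;*

*(iii) $\sum_{j,k}(|\Delta_{jk}|-C\eta)_+^2\le C^2\delta^2\Lambda_0^2$.*

### A.1 Proof of Theorem 3

On the event of Lemma 1, $\operatorname{fit}(\Sigma)\le30\lambda+4\varepsilon$. If $\operatorname{fit}(R)\le31\lambda+4\varepsilon$, the triangle inequality gives some $P'\in\mathcal M(R)$ with
$$d_{60\lambda}(P,P')\le\delta:=62\lambda+8\varepsilon.$$
Take $\varepsilon_0=\delta_0/70$ and $C_1$ sufficiently large. If $\lambda>\varepsilon_0$, then $C_1\lambda\ge2$ and $B=0$. If $\varepsilon\le\lambda\le\varepsilon_0$, then $B=0$ by Lemma 2(i). If $\lambda<\varepsilon$, then $\delta\le70\varepsilon$, and (7) follows by applying Lemma 2 to $(P,P')$ and to $(P',P)$. ∎

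### A.2 Proof of Lemma 1

Let $Q_n$ be the empirical law before replacement. The constant $a_0$ does not affect $|E_{Q_n}e^{\mathrm iT}-E_Qe^{\mathrm iT}|$. For an integer $r\ge1$, let $W_r$ be the supremum of this quantity over $T$ with $a_0=0$ and $\sum_l|a_l|\le r$.

On the sample, the indicators defining $\mathcal T$ produce at most $p^2n^2$ nonzero vectors. Symmetrization costs a factor $2$. The contraction inequality [11, Theorem 4.12] costs another factor $2$ for each of the 1-Lipschitz functions $\sin$ and $\cos-1$. The maximal inequality for finitely many Rademacher sums then gives
$$EW_r\le8r\{2\log(2p^2n^2)/n\}^{1/2}\le26r\lambda .$$
One observation changes $W_r$ by at most $r/n$. The bounded differences inequality [3] gives $\Pr(W_r>28r\lambda)\le p^{-8}$.

Take a union bound over $r\le n$ and use $r=\lfloor V(T)\rfloor+1$. With probability at least $1-p^{-7}$,
$$|E_{Q_n}e^{\mathrm iT}-E_Qe^{\mathrm iT}|\le30\lambda\{V(T)+1\}$$
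for all $T$ with $V(T)<n$. For the other $T$ this bound is trivial. Passing from $Q$ to $P$, and from $Q_n$ to $P_n$, costs at most $2\varepsilon$ each. ∎

### A.3 Proof of Lemma 2

We first bound quadratic forms in $\Delta$, then the distance between the margins, and finally the sum in (iii). Throughout, $\delta_0$ is taken sufficiently small.

**A norm.** Put $\kappa=\eta/\delta\le1$ and
$$N(v)=\inf_{x+y=v}\big\{\|x\|_1+\Lambda_0^{1/2}\|y\|_2\big\}+\kappa\|v\|_1 .$$
Then $v^\top\Sigma v\le N(v)^2$ and $\eta\|v\|_1\le\delta N(v)$, and coordinate vectors have norm at most $2$. For a random vector $W$,
$$\|W_j\|_{L^2}\le|b_j|\text{ for all }j\quad\Longrightarrow\quad\|N(W)\|_{L^2}\le N(b).\tag{9}$$
To see this, write $W=b\circ\xi$ with $\|\xi_j\|_{L^2}\le1$. For any splitting $b=x+y$, use $W=x\circ\xi+y\circ\xi$ and Minkowski's inequality. In particular, $N$ is monotone in the absolute values of the coordinates.

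Let $D=\max\{|v^\top\Delta v|:N(v)\le1\}$. Polarization gives $|x^\top\Delta y|\le2DN(x)N(y)$.

**Gaussian tools.** For $0\le t\le1$, let $E_t$ refer to $Z\sim N(0,\Sigma_t)$, where $\Sigma_t=\Sigma+t\Delta$. For smooth $f$ with bounded first and second derivatives, Gaussian interpolation [15, Section 7.2] and the Gaussian Poincaré inequality [3] state that
$$\frac d{dt}E_tf=\frac12\sum_{j\ne k}\Delta_{jk}E_t\partial_j\partial_kf,\qquad\operatorname{Var}_tf\le E_t(\nabla f)^\top\Sigma_t\nabla f.\tag{10}$$
The diagonal terms are absent because $\Delta_{jj}=0$. Both formulas allow singular covariance matrices.

For arbitrary functions with $\operatorname{Var}f_j(Z_j)\le b_j^2$, we also have
$$\operatorname{Var}_t\sum_jf_j(Z_j)\le(1+D)N(b)^2.\tag{11}$$
Indeed, let $a_{jl}$ be the orthonormal Hermite coefficients of $f_j$. Mehler's formula gives $\operatorname{Cov}_t(f_j,f_k)=(\Sigma_t)_{jk}G_{jk}$, where $G_{jk}=\sum_{l\ge1}a_{jl}a_{kl}(\Sigma_t)_{jk}^{l-1}$. The matrix $G$ is positive semidefinite by the Schur product theorem, and $G_{jj}\le b_j^2$. For $W\sim N(0,G)$, the variance in (11) equals $EW^\top\Sigma_tW\le(1+D)EN(W)^2$. Now apply (9).

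**The margins.** Let $F_j$ and $F_j^*$ be the margins of $P$ and $P'$. The test $T=\pi1\{x_j\le s\}$ gives
$$\|F_j-F_j^*\|_\infty\le(\delta+\pi\eta)/2\le3\delta.\tag{12}$$
Put $H_j=F_j\circ(F_j^*)^{-1}$, $U_j=\Phi(Z_j)$ and $\widetilde U_j=H_j(U_j)$, where $\circ$ between functions means composition. Then $H_j$ is nondecreasing and $|H_j(x)-x|\le3\delta$. Under $P$, the vector $(F_j(X_j))_j$ has the law of $U$ at $t=0$. Under $P'$, it has the law of $\widetilde U$ at $t=1$.

For smooth $g$ on $[0,1]$,
$$g(F_j(x))=g(1)-\int_0^1g'(y)1\{F_j(x)\le y\}\,dy.$$
This is a uniform limit of members of $\mathcal T$ with $V\le\int|g'|$. A product of two such functions is likewise a uniform limit with $V\le(|g(1)|+\int|g'|)^2$. The hypothesis on $d_\eta$ therefore applies to sums of these functions and of their pairwise products.

Let $g_j$ be smooth with $\|g_j'\|_{L^2[0,1]}\le|u_j|$. Set $S=\sum_jg_j(U_j)$, $\widetilde S=\sum_jg_j(\widetilde U_j)$ and $\mu=E_1(\widetilde S-S)$. By the Cauchy–Schwarz inequality,
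$$E\{g_j(\widetilde U_j)-g_j(U_j)\}^2\le\int_0^13\delta\int_{|y-x|\le3\delta}g_j'(y)^2\,dy\,dx\le18\delta^2u_j^2 .$$
Thus (11) bounds $E_1|\widetilde S-S-\mu|$ by $C\delta(1+D)^{1/2}N(u)$. The hypothesis gives $|E_1e^{\mathrm i\widetilde S}-E_0e^{\mathrm iS}|\le\delta+\eta\|u\|_1$. Together these yield
$$|e^{\mathrm i\mu}E_1e^{\mathrm iS}-E_0e^{\mathrm iS}|\le\delta+C\delta(1+D)^{1/2}N(u).\tag{13}$$
Step 1 compares the moduli in (13), and Step 2 compares the phases.

**Step 1: $D\le C\delta$.** Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[-3,3]$ and $\psi'=0$ outside $[-4,4]$. Then $g=\psi\circ\Phi^{-1}$ extends smoothly to $[0,1]$. Put $Y_j=\psi(Z_j)=g(U_j)$, which has mean zero and variance at most $1$.

Choose $u$ with $|u^\top\Delta u|=DN(u)^2$ and $(1+D)N(u)^2=1/4$, and let $S=u^\top Y$. By (11), $E_tS^2\le1/4$. By symmetry, $\phi(t):=E_te^{\mathrm iS}=E_t\cos S\ge7/8$. Comparing moduli in (13) gives $|\phi(1)-\phi(0)|\le C\delta$.

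By (10), $\phi'(t)=-\frac12E_t[(v^\top\Delta v)\cos S]$, where $v_j=u_j\psi'(Z_j)$. We have $N(v)\le N(u)$, and (9) gives
$$E_tN(v-u)\le\Pr(|Z_1|>3)^{1/2}N(u)\le N(u)/16.$$
Consequently
$$\big|E_t[(v^\top\Delta v)\cos S]-u^\top\Delta u\big|\le DN(u)^2E_t(1-\cos S)+4DN(u)E_tN(v-u)\le\tfrac38DN(u)^2 .$$
It follows that $|\phi(1)-\phi(0)|\ge DN(u)^2/4=D/\{16(1+D)\}$. Hence $D\le C\delta\le1$.

Polarization now gives (i). It also gives, for all $u$ and $j$,
$$\Big|\sum_k\Delta_{jk}u_k\Big|\le4DN(u)\le C(\delta\Lambda_0^{1/2}\|u\|_2+\eta\|u\|_1).$$
With this value of $C$, take $u_k=\operatorname{sign}(\Delta_{jk})(|\Delta_{jk}|-C\eta)_+$. The left side equals $\|u\|_2^2+C\eta\|u\|_1$, which proves (ii).

**Step 2: joint control of the margins.** Let $\rho_j=\|\widetilde U_j-U_j\|_{L^2}$. We claim that
$$\sum_j|u_j|\rho_j\le C\delta N(u)\quad\text{for all }u.\tag{14}$$
Take $u\ne0$ and $g_j$ as in (13), with $\int g_j=0$, so that $|g_j|\le|u_j|$. Rescale $u$ and the $g_j$ together so that $N(u)+|\mu|=1/2$. By (11), $E_1S^2\le1/2$, and so $|E_1e^{\mathrm iS}|\ge3/4$.

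Put $v_j=g_j'(U_j)\Phi'(Z_j)$. By (9) and (10),
$$|E_1e^{\mathrm iS}-E_0e^{\mathrm iS}|\le\tfrac12\sup_tE_t|v^\top\Delta v|\le\tfrac12DN(u)^2\le C\delta .$$
Now (13) gives $|e^{\mathrm i\mu}-1|\le C\delta$. Hence $|\mu|\le C\delta\{N(u)+|\mu|\}$, and therefore $|\mu|\le C\delta N(u)$. This last inequality is homogeneous, so it holds without the rescaling.

Let $\Pi_j$ be the distribution function of $\widetilde U_j$. Then
$$\mu=\sum_j\int_0^1g_j'(x)\{x-\Pi_j(x)\}\,dx.$$
Computing $E\widetilde U_j^2$ gives $2\int x\Pi_j=1-\int H_j^2$. Computing the expected maximum of two independent copies of $\widetilde U_j$ gives $\int\Pi_j^2=1-2\int xH_j$. Hence
$$\int(x-\Pi_j)^2=\int(H_j-x)^2=\rho_j^2.$$
Smooth functions are dense in $L^2[0,1]$, so the supremum of $\mu$ over the admissible $g_j$ is $\sum_j|u_j|\rho_j$. This proves (14).

**Step 3: proof of (iii).** Let $A\ne0$ be symmetric with zero diagonal and $A_{jk}\Delta_{jk}\ge0$ for all $j,k$. Put
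$$\omega=\sum_{j,k}A_{jk}\Delta_{jk},\qquad N_2(A)=\Lambda_0\|A\|_F+\kappa|A|_1,$$
and rescale $A$ so that $N_2(A)+\omega=1/20$.

Let $b_j=\min\{\|A_j\|_1,\sqrt2N(A_j)\}$. By Minkowski's inequality and (11), $\|(AY)_j\|_{L^2}\le b_j$ for every $t$. We can write $b=x+y$ with $0\le x_j\le\sqrt2\kappa\|A_j\|_1$ and $0\le y_j\le(2\Lambda_0)^{1/2}\|A_j\|_2$. Since also $\|b\|_1\le|A|_1$, we get $N(b)\le3N_2(A)$.

Let $T=\frac12Y^\top AY$. Define $\widetilde T$ in the same way with $Y+e$ in place of $Y$, where $e_j=g(\widetilde U_j)-g(U_j)$. Then $\|e_j\|_{L^2}\le C\rho_j$. By (14) and $\rho_k\le1$,
$$\|(Ae)_j\|_{L^2}\le C\sum_k|A_{jk}|\rho_k\le Cb_j.$$
A second use of (14) gives
$$E_1|\widetilde T-T|=E_1\big|e^\top AY+\tfrac12e^\top Ae\big|\le C\sum_j\rho_jb_j\le C\delta N(b)\le C\delta .$$
The hypothesis gives $|E_1e^{\mathrm i\widetilde T}-E_0e^{\mathrm iT}|\le\delta+C\eta|A|_1\le C\delta$. Thus
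$$|E_1e^{\mathrm iT}-E_0e^{\mathrm iT}|\le C\delta.\tag{15}$$

We next bound the left side from below. The gradient $v$ of $T$ with respect to $Z$ has coordinates $v_j=\psi'(Z_j)(AY)_j$, so $E_tN(v)^2\le9N_2(A)^2$ by (9). Put
$$\Theta=\sum_{j,k}A_{jk}\Delta_{jk}\psi'(Z_j)\psi'(Z_k).$$
Then $0\le\Theta\le\omega$ and $E_t\Theta\ge0.99\,\omega$. By (10), $|E_tT-E_0T|\le\omega/2$ and $\operatorname{Var}_tT\le18N_2(A)^2$. So $T_0=T-E_0T$ satisfies $E_t|T_0|\le1/4$. Applying (10) once more,
$$\frac d{dt}E_t\sin T_0=\tfrac12E_t[\Theta\cos T_0-(v^\top\Delta v)\sin T_0]\ge\tfrac12(0.99-0.25)\,\omega-\tfrac92DN_2(A)^2\ge\frac\omega4-C\delta .$$
Integrating and using (15), we obtain $\omega\le C\delta\{N_2(A)+\omega\}$. Hence
$$\sum_{j,k}A_{jk}\Delta_{jk}\le C(\delta\Lambda_0\|A\|_F+\eta|A|_1).\tag{16}$$
This is homogeneous in $A$. The choice $A_{jk}=\operatorname{sign}(\Delta_{jk})(|\Delta_{jk}|-C\eta)_+$ proves (iii). ∎

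### A.4 Proof of Theorem 5

With $\Lambda=2$, all matrices in Section 2.1 have eigenvalues in $[3/4,5/4]$, so the lower bound carries over. The upper bounds use the model only through its invariance and Lemma 2. It therefore suffices to prove Lemma 2 for $\mathcal M_\gamma$. In this proof, constants may depend on $\gamma$.

**Reduction to binary data.** Inequality (12) still holds. The condition on the atoms provides points $s_j$ with $\gamma\le F_j(s_j)\le1-\gamma$. Let $E_t$ now refer to $Z\sim N(\mu+th,\Sigma_t)$, and put $Y_j=1\{Z_j>0\}$. We can choose vectors $\mu$ and $h$, with $|\mu_j|\le C$ and $|h_j|\le C\delta$, so that $(1\{X_j>s_j\})_j$ has the law of $Y$ at $t=0$ under $P$ and at $t=1$ under $P'$.

Write $Z=W+\sqrt\gamma\,\xi$, where $\xi$ is standard normal and independent of $W$. Given $W$, the $Y_j$ are independent with means $\Phi(W_j/\sqrt\gamma)$. Put $\zeta_j=\gamma^{-1/2}\Phi'(W_j/\sqrt\gamma)\in[0,C]$.

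For $f$ on $\{0,1\}^p$, let $\nabla_jf=f|_{y_j=1}-f|_{y_j=0}$. Applying Gaussian interpolation to $E(f\mid W)$, now with a moving mean, gives
$$\frac d{dt}E_tf=E_t\Big[\sum_jh_j\zeta_j\nabla_jf+\frac12\sum_{j\ne k}\Delta_{jk}\zeta_j\zeta_k\nabla_j\nabla_kf\Big].\tag{17}$$
For real $f$, the Efron–Stein inequality given $W$ and the Poincaré inequality for $E(f\mid W)$ give
$$\operatorname{Var}_tf\le C\sum_jE_t(\nabla_jf)^2.\tag{18}$$
The numbers $E_t\zeta_j$ and $E_t\zeta_j\zeta_k$, $j\ne k$, are the densities of $Z_j$ and of $(Z_j,Z_k)$ at the origin. They are at least $1/C$, because $|(\Sigma_t)_{jk}|\le1-\gamma$.

Use the norm $N(v)=\|v\|_2+\kappa\|v\|_1$ on $\mathbb C^p$, which satisfies (9). Let $D_1$ and $D_2$ be the suprema of $|h^\top x|$ and $|x^\top\Delta y|$ over $N(x),N(y)\le1$. Note that $D_2\le1/\gamma$. Finally, put $\bar Y=Y-E_0Y$ and $\chi_j=1-2Y_j$.

**Linear statistics.** Let $\theta$ be a small constant, to be chosen, and assume $\delta\le\theta^2$. Take a real $u$ with $N(u)=\beta:=\theta/(1+D_1)$, and let $f=\exp(\mathrm iu^\top\bar Y)$. By (17) and (18), $E_t|u^\top\bar Y|\le C\theta$. Moreover,
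$$\nabla_jf=\mathrm iv_jf,\qquad\nabla_j\nabla_kf=-v_jv_kf,\qquad v_j=-\mathrm i\chi_j(e^{\mathrm i\chi_ju_j}-1),$$
where $|v_j|\le|u_j|$ and $|v_j-u_j|\le\theta|u_j|$. Replacing $f$ by $1$ and $v$ by $u$ on the right of (17) therefore costs at most $C\theta(D_1\beta+D_2\beta^2)$.

Put $a_j=E_0\zeta_j$ and
$$\Psi_{jk}=a_ja_k+\int_0^1\operatorname{Cov}_t(\zeta_j,\zeta_k)\,dt.$$
Since $|E_t\zeta_j-a_j|\le C\delta$, we have $\Psi_{jk}\ge1/C$. For the same reason, replacing $\int_0^1E_t\zeta_j\zeta_k\,dt$ by $\Psi_{jk}$ costs at most $C\delta D_2\beta^2$. The hypothesis gives $|E_1f-E_0f|\le2\delta$. Integrating (17) and separating imaginary and real parts, we find
$$\Big|\sum_jh_ju_j\int_0^1E_t\zeta_j\,dt\Big|+|u^\top(\Delta\circ\Psi)u|\le C\{\delta+\theta(D_1\beta+D_2\beta^2)\}.\tag{19}$$

The supremum over $u$ of the first term is at least $D_1\beta/C$. We show that the supremum of the second is at least $D_2\beta^2/C$.

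The bivariate normal density is Lipschitz in the correlation on $[\gamma-1,1-\gamma]$. Hence $|\Psi_{jk}-a_ja_k|\le C(|\sigma_{jk}|+|\sigma'_{jk}|)$ for $j\ne k$. Define $G_{jk}=1/\Psi_{jk}-1/(a_ja_k)$ for $j\ne k$, and $G_{jj}=0$. The rows of $G$ then have Euclidean norm at most $C$. With entrywise division by $a$ and a standard normal vector $\xi$,
$$x^\top\Delta y=(x/a)^\top(\Delta\circ\Psi)(y/a)+E\big[(x\circ G\xi)^\top(\Delta\circ\Psi)(y\circ\xi)\big].$$
By (9), polarization and separation into real and imaginary parts, this gives $D_2\le C\sup_u|u^\top(\Delta\circ\Psi)u|/\beta^2$, as required.

From (19) we first obtain $\theta D_1/(1+D_1)\le C\theta^2$. For small $\theta$ this implies $D_1\le1$, and hence $\theta/2\le\beta\le\theta$. Then (19) gives
$$D_1\le C(\delta/\theta+\theta D_1+\theta^2D_2),\qquad D_2\le C(\delta/\theta^2+D_1+\theta D_2).$$
Fix $\theta$ sufficiently small, solve the first inequality for $D_1$, and substitute into the second. This yields $D_1+D_2\le C\delta$, which implies (i).

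**Quadratic statistics.** Take $A$ and $\omega$ as in Step 3 above. Rescale so that $\|A\|_F+\kappa|A|_1+\omega=\theta$, for a new small constant $\theta$. Let $T=\frac12\bar Y^\top A\bar Y$, $T_0=T-E_0T$ and $z=A\bar Y$. Then $\nabla_jT=z_j$ and $\nabla_j\nabla_kT=A_{jk}$.

By (17), (18) and $D_1\le1$, we have $\|z_j\|_{L^2}\le C\min\{\|A_j\|_1,N(A_j)\}$ for every $t$. Hence $\|N(z)\|_{L^2}\le C\theta$ by (9). Applying (17) and (18) to $T$ now gives $E_t|T_0|\le C\theta$.

Let $f=e^{\mathrm iT_0}$ and $v_j=-\mathrm i\chi_j(e^{\mathrm i\chi_jz_j}-1)$, so that $|v_j|\le|z_j|$. Direct calculation gives $\nabla_jf=\mathrm iv_jf$ and, for $j\ne k$,
$$\nabla_j\nabla_kf=-v_jv_kf+f\chi_j\chi_ke^{\mathrm i(\chi_jz_j+\chi_kz_k)}\big(e^{\mathrm i\chi_j\chi_kA_{jk}}-1\big).$$
The last term differs from $\mathrm iA_{jk}$ by at most $|A_{jk}|(|T_0|+|z_j|+|z_k|+|A_{jk}|)$, whose expectation is at most $C\theta|A_{jk}|$. The terms involving $v$ contribute at most $C(D_1+D_2)\le C\delta$ to (17). Since $\sum_{j,k}|A_{jk}\Delta_{jk}|=\omega$, it follows that
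$$\operatorname{Im}\frac d{dt}E_tf\ge(1/C-C\theta)\,\omega-C\delta .$$
The hypothesis gives $|E_1f-E_0f|\le\delta+2\eta|A|_1\le C\delta$. For a sufficiently small fixed $\theta$ we conclude that $\omega\le C\delta$. Undoing the rescaling as in Step 3 gives (16), and hence (iii). Since $1\le\Lambda_0\le1/\gamma$, (ii) follows from (iii). ∎

## REFERENCES

[1] Bahmani, S. (2021). Nearly optimal robust mean estimation via empirical characteristic function. *Bernoulli* **27**, 2139–2158.

[2] Bickel, P. & Levina, E. (2008). Covariance regularization by thresholding. *The Annals of Statistics* **36**, 2577–2604.

[3] Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[4] Cai, T. & Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *The Annals of Statistics* **40**, 2389–2420.

[5] Chen, M., Gao, C. & Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics* **46**, 1932–1960.

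[6] Devroye, L., Mehrabian, A. & Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[7] Donoho, D. & Liu, R. (1988). The "automatic" robustness of minimum distance functionals. *The Annals of Statistics* **16**, 552–586.

[8] Fan, J., Liu, H., Ning, Y. & Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society, Series B* **79**, 405–421.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

[10] Jurczak, K. (2015). The critical threshold level on Kendall's tau statistic concerning minimax estimation of sparse correlation matrices. arXiv:1408.3525.

[11] Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

[12] Loh, P.-L. & Tan, X. L. (2018). High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination. *Electronic Journal of Statistics* **12**, 1429–1467.

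[13] Mitra, R. & Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

[14] Ozminkowski, S., Jiang, H. & Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.

[15] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

[16] Wegkamp, M. & Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* **22**, 1184–1226.

[17] Xue, L. & Zou, H. (2014). Optimal estimation of sparse correlation matrices of semiparametric Gaussian copulas. *Statistics and Its Interface* **7**, 201–209.

[18] Zhu, B., Jiao, J. & Steinhardt, J. (2022). Generalized resilience and robust statistics. *The Annals of Statistics* **50**, 2256–2283.
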